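# Learning to Branch on Random 3-SAT: Exact Tree-Size Exponents for Lookahead Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-bound solvers choose a variable by looking ahead at its two children and merging the two bound improvements into a score. The merging rule can be learned from data, but sample complexity guarantees do not say which rule is best or how large its trees are. We answer both questions for lookahead rules on random 3-SAT, written as a mixed integer program with $n$ binary variables and about $\Delta n$ clauses. The density $\Delta$ is a large constant, $n\to\infty$, and $o(1)$ terms vanish as $\Delta$ grows.

We prove that the product scoring rule has expected tree size $2^{(2/3+o(1))n/(\Delta\ln\Delta)}$. No policy, learned or not, improves the constant $2/3$ if it sees only the clauses exposed by branching and one-step lookahead along the current path. When lookahead uses only the tight constraints, we give the exponent of every monotone homogeneous score that prefers a unique positive ratio between the two improvements. In that setting the classical linear rule has a threshold at weight $\mu=1/2$. Every larger weight attains the optimal constant, and every smaller weight multiplies the exponent by $(\frac12+o(1))\log_2\ln\Delta$.

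## 1 Introduction

The size of a branch-and-bound (B&B) tree depends heavily on the variable selection policy. The standard policy, *strong branching*, tentatively fixes each candidate variable to 0 and to 1 and records the two improvements in the LP bound. Call these *gains* $a\le b$. The policy then branches on the variable with the best score, usually the product $ab$ or the linear combination $\mu a+(1-\mu)b$. These scores were chosen by experiment. The weights proposed for the linear rule include $1$ [7], $2/3$ [19] and $5/6$ [1].

Balcan, Dick, Sandholm and Vitercik [4] observed that no theory identified an optimal rule. They proposed to learn one by minimizing expected tree size over a distribution of instances, and they bounded the number of samples that this takes. They also built distributions on which a small change in $\mu$ changes the tree size exponentially. Their analysis leaves the objective itself unknown. It does not say what the learner will find on a natural distribution, or how good the result will be.

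In this work, we compute that objective for random 3-SAT, the standard benchmark distribution for tree search. Let $\Delta$ be the clause density and let $\tau=n/(\Delta\ln\Delta)$. For large constant $\Delta$ and $n\to\infty$, the base-2 logarithm of the expected tree size is as follows, up to a factor $1+o(1)$.

| Policy | Gains | Exponent |
|---|---|---|
| Any lookahead policy | any | at least $\frac23\tau$ |
| Product rule, or linear rule with $\mu=1$ | full or partial | $\frac23\tau$ |
| Linear rule with $\frac12<\mu<1$ | partial | $\frac23\tau$ |
| Linear rule with $0\le\mu<\frac12$ | full or partial | $\frac13\tau\log_2\ln\Delta$ |
| Admissible score with split $\theta>0$ | partial | $\frac13r(\theta)\,\tau$ |

*Full* gains come from solving the child LPs, and *partial* gains from solving them on the constraints that are tight at the parent. The *split* of a score is the division $(\theta,1-\theta)$ of a unit of gain that it likes best, and $r(\theta)$ solves $2^{-r\theta}+2^{-r(1-\theta)}=1$. A *lookahead policy* may be any function of what branching and strong branching have revealed along the current path. This class contains every mixture of the most fractional, linear, product and entropic rules studied in [4], and every neural network applied to their scores. So on this distribution, no amount of training on these features improves the leading term achieved by the product rule.

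One picture explains the table. After $s$ variables are fixed, a literal implies $k$ literals with probability about $e^{-kI}$, for an explicit rate $I$ that depends on $s$. A branch of the tree needs on the order of $n/\Delta$ fixed variables, so it can afford to select events of probability about $1/\Delta$. The best gains on offer therefore lie on the line $(a+b)I=\ln\Delta$. A score selects a point on this line, and the midpoint gives the smallest tree. The linear rule selects the midpoint if $\mu>1/2$ and an endpoint if $\mu<1/2$.

The main difficulty is that the policy inspects every variable at every node, so the remaining formula is heavily conditioned. In addition, the tree has exponentially many branches, and rare ones can dominate its size. We handle the first problem by coupling a branch with random 2-CNF formulas that do not depend on the policy. We handle the second with a large deviation bound for overlapping chains of implications.

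We do not prove that the constant $2/3$ is optimal among all trees. Our lower bound excludes policies that read unexposed clauses or share information between branches, as pseudo-cost branching does. The weight $\mu=1/2$ is also left open.

### 1.1 Related work

The learning model is due to Balcan et al. [4], and it was extended to branch-and-cut in [5]. Dey et al. [12] bound the size of strong branching trees for vertex cover and give instances on which those trees are exponentially larger than optimal. Cheng and Basu [10] show that tiny errors in scores can have an exponential cost. These tree-size results are worst-case.

Kullmann [17] and Le Bodic and Nemhauser [18] compare pairs of gains through the root of an equation like the one defining $r(\theta)$. We borrow this idea, along with the comparison between that root and the product $ab$ [17]. In their models the gains are given. Here we must determine which gains a random instance offers to an adaptive policy.

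Random 3-SAT requires exponential resolution refutations at constant density [11]. Beame et al. [6] showed that splitting in a fixed order gives trees of size $2^{\Theta(n/\Delta)}$. Ben-Sasson and Galesi [8] proved a lower bound of $2^{\Omega(n/\Delta^{1+\epsilon})}$ for all tree-like refutations. The closest work to ours is by Monasson [21], who computes expected tree sizes for two rules without lookahead. His exponents are asymptotic to $0.462\,n/\Delta$ and $0.292\,n/\Delta$. Ours is smaller by a factor of order $\ln\Delta$, which is consistent with the success of lookahead solvers on these formulas [15].

We also use several known techniques. We count nodes by following one random branch [16, 21], expose clauses lazily [9], and compare undirected with directed percolation [20]. A similar logarithmic saving from choosing lucky starting points appears in bootstrap percolation [2, 13].

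## 2 Tree search

### 2.1 Random 3-SAT as a mixed integer linear program

The formula $F$ contains each of the $8\binom n3$ clauses on three distinct variables independently with probability $p=3\Delta/(4n^2)$. It has about $\Delta n$ clauses. Reading $\neg x_i$ as $1-x_i$, we run B&B on
$$
\begin{array}{lll}
\text{maximize}&\sum_i y_i\\
\text{subject to}&\sum_{u\in C}u\ge1&\forall C\in F\\
&y_i\le2x_i,\quad y_i\le2-2x_i&\forall i\in[n]\\
&x\in\{0,1\}^n,\quad y\in[0,1]^n.
\end{array}
$$
This program is feasible exactly when $F$ is satisfiable. Its objective is zero at integer points. In the relaxation, the objective counts undecided variables, as we now explain.

At a node $Q$, apply *unit propagation* to the branching decisions: whenever two literals of a clause are false, set the third to true. The LP constraints imply each such step. So if propagation violates a clause, the LP is infeasible. Otherwise, let $\alpha$ be the set of true literals. We call $s=|\alpha|$ the *level* of $Q$ and call the other variables *free*. The unique LP optimum sets every free variable to $1/2$ and has value $n-s$. A feasible node with $s<n$ is therefore never fathomed, and the tree does not depend on the node selection policy.

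A *residual 2-clause* at $Q$ is a clause $v\vee w$ on free variables such that $\neg z\vee v\vee w\in F$ for some $z\in\alpha$. The *implication graph* of a set of 2-clauses has the arcs $\neg v\to w$ and $\neg w\to v$ for each clause $v\vee w$. An *implication tree* is an out-tree in this graph whose literals lie on distinct variables. Its size is its number of literals.

### 2.2 Variable selection

The *probe* of a free literal $u$ runs unit propagation from $\alpha\cup\{u\}$, in a fixed order, until it ends or violates a clause.

**Full gains.** The full gain of $u$ is the drop in the LP value when $u$ is set to true. It equals the number of variables that the probe fixes, including that of $u$.

**Partial gains.** Solvers often solve the child LPs only in part. The partial gain of $u$ is the drop in value after discarding the clause constraints that are slack at the LP optimum of $Q$. The tight constraints keep $\alpha$ fixed and impose the residual 2-clauses. So the partial gain is the number of literals reachable from $u$ in their implication graph, unless two of these are complementary, in which case the LP is infeasible.

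As in [4], an infeasible child receives a gain $B>n$. We call all other gains *finite*. A full gain is at least the corresponding partial gain. We write $a\le b$ for the two gains of a variable. A scoring rule branches on the free variable with the highest score, with ties broken by index.

**Definition 2.1 (Admissible score).** A function $\phi(a,b)$ on $0\le a\le b$ is *admissible* if it is continuous, nondecreasing in both arguments and homogeneous of degree one, if $\phi(1,1)>0$, and if $t\mapsto\phi(t,1-t)$ has a unique maximizer $\theta$ on $[0,1/2]$. We call $\theta$ its *split*.

**Product scoring rule.** This is equivalent to $\phi=\sqrt{ab}$, which has split $1/2$.

**Linear scoring rule.** Here $\phi=\mu a+(1-\mu)b$. The split is $1/2$ if $\mu>1/2$ and $0$ if $\mu<1/2$.

**Logarithmic mixtures.** The convex combination $\mu\ln a+(1-\mu)\ln b$ is equivalent to $\phi=a^\mu b^{1-\mu}$, which has split $\min\{\mu,1/2\}$.

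**Definition 2.2 (Lookahead policy).** A potential clause is *exposed* at $Q$ if one of its literals is false under $\alpha$, or if two of its literals were made false by a single probe at $Q$ or at an ancestor of $Q$. A *lookahead policy* chooses a free variable as a function of the path to $Q$, the exposed clauses, and which of them belong to $F$. It may also depend on anything independent of $F$, such as random bits or a training set.

A clause can affect a probe only after two of its literals are false, and by then it is exposed. A lookahead policy therefore knows all residual 2-clauses and the LP solutions of all potential children, at every node on its path.

## 3 Guarantees for learning to branch on random 3-SAT

### 3.1 Problem statement

Let $\texttt{cost}$ be the number of nodes in the tree. As in [4], the quantity to minimize is $\mathbb E[\texttt{cost}]$. Recall that $\tau=n/(\Delta\ln\Delta)$.

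Each theorem below holds for every $\eta>0$, every $\Delta$ that is large enough in terms of $\eta$ and the score, and every $n$ that is large enough in terms of these.

**Theorem 3.1.** *Every lookahead policy satisfies $\log_2\mathbb E[\texttt{cost}]\ge(\frac23-\eta)\tau$. The product rule and the linear rule with $\mu=1$, with full or partial gains, satisfy $\log_2\mathbb E[\texttt{cost}]\le(\frac23+\eta)\tau$.*

The thresholds on $\Delta$ and $n$ in the lower bound do not depend on the policy.

**Theorem 3.2.** *Let $\phi$ be admissible with split $\theta>0$, and let $r=r(\theta)$ solve $2^{-r\theta}+2^{-r(1-\theta)}=1$. With partial gains,*
$$\left|\log_2\mathbb E[\texttt{cost}]-\tfrac r3\tau\right|\le\eta\tau.$$
*The lower bound also holds with full gains.*

By convexity $r(\theta)\ge2$, with equality only at $\theta=1/2$. So with partial gains, the linear rule is optimal among lookahead policies for every $\mu>1/2$. For logarithmic mixtures the theorem gives the exponent at every $\mu>0$. At $\mu=1/3$, for example, the constant $r/3$ is $\log_2\frac{1+\sqrt5}2\approx0.694$.

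**Theorem 3.3.** *For the linear rule with $0\le\mu<1/2$, with full or partial gains,*
$$(\tfrac13-\eta)\,\tau\log_2\ln\Delta\ \le\ \log_2\mathbb E[\texttt{cost}]\ \le\ (\tfrac13+\eta)\,\tau\log_2\ln\Delta.$$

In the proofs, we first fix a small $\epsilon\in(0,1/10)$, then take $\Delta$ large, and then take $n$ large. Define
$$L=\ln\Delta,\qquad N=\frac1{2np}=\frac{2n}{3\Delta},\qquad I(\rho)=\rho-1-\ln\rho,\qquad m(\rho)=\frac L{I(\rho)}.$$
Then $N/L=\frac23\tau$. The function $I$ is decreasing on $(0,1]$, and $\int_0^1I=1/2$. Let $\rho_-=L^{-2}$ and $\rho_+=1-1/\ln L$. For $\rho\in[\rho_-,\rho_+]$,
$$\frac L{2\ln L}\le m(\rho)\le2L\ln^2L,\qquad\text{and}\qquad m(\rho_+)\ge L\ln^2L.\tag{1}$$

### 3.2 The gains on offer

At level $s$, a literal has about $s/N$ direct implications. Our first lemma says that, at every node simultaneously, all points slightly below the line $a+b=m(s/N)$ are available. Its proof is in Appendix A.

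**Lemma 3.4.** *The following hold.*

1. *With probability at least $1-e^{-NL}$, every feasible node of level $s<6N$ has this property. If $\rho\in[\rho_-,\rho_+]$, $\rho\le s/N$, and $a,b$ are positive integers with $(a+b)I(\rho)\le L-12\ln L$, then some free variable has one partial gain at least $a$ and the other at least $b$.*
2. *With probability at least $1-e^{-0.7n}$, every feasible node of level at least $6N$ has a free variable whose partial gains both equal $B$.*

We call $F$ *regular* if both conclusions hold.

To show that a policy cannot find much more than this, we follow a single branch. A *dive* is a random walk that starts at the root, moves down the tree, and may stop. Its step probabilities at a node depend only on what a lookahead policy sees there.

We can generate $F$ during a dive. Draw independent 2-CNF formulas $G_1,\dots,G_n$, each containing every 2-clause independently with probability $p$. Also draw an independent copy $F'$ of $F$. Let $z_1,z_2,\dots$ be the literals in the order in which the dive fixes them.

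- When $z_i$ is fixed, put each unexposed clause $\neg z_i\vee v\vee w$ in $F$ if and only if $v\vee w\in G_i$.
- When a probe exposes a new clause, put it in $F$ if and only if it lies in $F'$.
- Decide the clauses that are never exposed by fresh coins.

Every clause is decided by a coin not used before, so $F$ and the dive have the correct joint distribution. If the policy and the dive use only partial gains, we skip the probes. In that case all residual 2-clauses at level $s$ lie in $G_1\cup\dots\cup G_s$.

Let $G(\rho)$ be the implication graph of $G_1\cup\dots\cup G_{\lfloor\rho N\rfloor}$. Each 2-clause appears in this union independently with probability at most $\rho/(2n)$. Let $D(\rho)$ be the digraph on the $2n$ literals in which each *arc* appears independently with probability $\rho/(2n)$.

**Lemma 3.5.** *Let $0<\rho<1$.*

1. *Let $\mathcal W$ be a family of arc sets, none of which contains both arcs of one clause. Then $G(\rho)$ is at most as likely as $D(\rho)$ to contain a member of $\mathcal W$.*
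2. *In $D(\rho)$, the probability that at least $k$ literals are reachable from $h$ given literals is at most $\rho^{-h}e^{-kI(\rho)}$.*

*Proof.* Part 1 is McDiarmid's comparison [20]. Replace the clauses one at a time by pairs of independent arcs, and condition on all other arcs. Either the outcome is already decided, or it occurs exactly when at least one of a specified nonempty subset of the two arcs is present. The replacement cannot lower this probability.

For part 2, reveal the out-arcs of reached literals one literal at a time. Each out-degree $X$ satisfies $\mathbb E[\rho^{-X}]\le e^{1-\rho}$. If $k$ literals are reached, the first $k$ out-degrees sum to at least $k-h$. By Markov's inequality, this has probability at most $\rho^{k-h}e^{k(1-\rho)}=\rho^{-h}e^{-kI(\rho)}$. ∎

### 3.3 Impossibility results for lookahead policies

The next lemma, proved in Appendix A, gives one event that limits all lookahead policies at once.

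**Lemma 3.6.** *There are constants $c,C>0$, independent of $n$, and an event $\mathcal E$ of probability at least $c$, determined by the $G_i$ and $F'$, on which every dive of every lookahead policy has these properties.*

1. *At each node of level less than $(1-\epsilon)N$, every full gain is finite, equals the partial gain, and is at most $\sqrt{Cn}$.*
2. *Apart from steps whose gains total at most $\epsilon N$, each step from a level $s\in[\epsilon N,(1-\epsilon)N)$ branches on a variable with*
$$(a+b)\,I(s/N)\le L+3\ln L.\tag{2}$$

Let $\Lambda_\epsilon=\int_{3\epsilon}^{1-\epsilon}I$. This tends to $1/2$ as $\epsilon\to0$.

**Lemma 3.7.** *Fix a lookahead policy and $\kappa>0$. Suppose that whenever $F$ is regular and the policy branches at a level $s\in[\epsilon N,(1-\epsilon)N)$ on a variable whose full and partial gains agree and satisfy (2), we have*
$$e^{-\kappa a/m}+e^{-\kappa b/m}\ge1,\qquad m=m(s/N).\tag{3}$$
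*Then $\mathbb E[\texttt{cost}]\ge\frac c2\exp(\kappa\Lambda_\epsilon N/L)$.*

*Proof.* Condition on the policy's own randomness. Consider the following dive. Below level $\epsilon N$, it chooses a child uniformly. At a higher level $s$, it chooses a child of full gain $g$ with probability proportional to $e^{-\kappa g/m(s/N)}$. It stops at a leaf or on reaching level at least $(1-\epsilon)N$.

With probability at least $c/2$, the event $\mathcal E$ holds and $F$ is regular. The dive then reaches level $(1-\epsilon)N$, and a step of gain $g$ from level $s$ covers the interval $[s,s+g)$. Call a step *charged* if $s\ge\epsilon N$ and (2) holds. By (3), a charged step has probability at most $\exp(-\kappa gI(s/N)/L)$.

The uncharged steps cover a total length of at most $2\epsilon N+\sqrt{Cn}\le3\epsilon N$. Since $I$ is decreasing, the sum of $gI(s/N)$ over charged steps is at least $\Lambda_\epsilon N$. So the dive ends at a node whose probability, given $F$, is at most $1/A$, where $A=\exp(\kappa\Lambda_\epsilon N/L)$.

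Given $F$, the chance of ending at such a node is at most $\texttt{cost}/A$. Hence $c/2\le\mathbb E[\texttt{cost}]/A$. ∎

We will use the following consequence of compactness. If $\phi$ is admissible and $0\le a\le b$, then as $\gamma\to0$, the conditions
$$a+b\le(1+\gamma)m,\qquad\phi(a,b)\ge(1-\gamma)\,m\,\phi(\theta,1-\theta)\tag{4}$$
force $(a,b)/m\to(\theta,1-\theta)$. Indeed, a limit point has coordinate sum at most 1 and score at least $\phi(\theta,1-\theta)>0$. By homogeneity it is the unique maximizer.

*Proof of the lower bounds in Theorems 3.1–3.3.* In each case we verify (3). The stated bound then follows from Lemma 3.7 by taking $\epsilon$ small.

**Any lookahead policy.** Take $\kappa=2(1-\epsilon)\ln2$. By convexity and (2), the left side of (3) is at least $2e^{-\kappa(a+b)/(2m)}\ge1$.

**Admissible scores.** By Lemma 3.4 and (2), the chosen variable satisfies (4) with $\gamma\to0$ as $\Delta\to\infty$. Take $\kappa=(1-\epsilon)r\ln2$. Inequality (3) is strict at $(a,b)/m=(\theta,1-\theta)$, so it holds for large $\Delta$.

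**The linear rule with $\mu<1/2$.** Write $I=I(s/N)$ and $m^-=(L-12\ln L)/I$. By Lemma 3.4, some variable has a gain of at least $m^--2$. The chosen variable therefore satisfies
$$(1-\mu)(m^--2)\le\mu a+(1-\mu)b=(1-\mu)(a+b)-(1-2\mu)a.$$
Together with (2), this gives $(1-2\mu)a\le15\ln L/I+2$. Thus $a=O(\ln L)$, with a constant depending on $\epsilon$ and $\mu$.

Take $\kappa=(1-\epsilon)\ln L$. Then $e^{-\kappa a/m}\ge1-O(\ln^2L/L)$, and $e^{-\kappa b/m}\ge L^{-1+\epsilon/2}$ by (2). So (3) holds. ∎

### 3.4 Tree size guarantees

Throughout this section, the policy uses an admissible score $\phi$.

Irregular formulas are negligible. By part 2 of Lemma 3.4, at levels at least $6N$ the chosen variable has an infeasible child, because $\phi(B,B)>\phi(n,n)$. The tree then has at most $n2^{6N+3}$ nodes. In every case it has at most $2^{n+1}$ nodes. So irregular formulas contribute $O(n)$ to $\mathbb E[\texttt{cost}]$.

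We divide the levels into phases. Choose $\rho_-=\rho_0<\dots<\rho_K=\rho_+$ with $I(\rho_{k-1})\le(1+\epsilon)I(\rho_k)$ and $K=O(\epsilon^{-1}\ln\ln L)$.

- Phase $0$ is $[0,\rho_0N)$.
- Phase $k$ is $[\rho_{k-1}N,\rho_kN)$, for $1\le k\le K$.
- Phase $K+1$ is $[\rho_KN,6N)$.

Let $N_k$ be the length of phase $k$. Put $m_k=m(\rho_k)$ for $1\le k\le K$, and $m_{K+1}=m_K$. Since $I$ is decreasing,
$$\sum_{k=1}^K\frac{N_k}{m_k}\le\frac NL\int_0^1I=\frac N{2L}.\tag{5}$$
If $F$ is regular, Lemma 3.4 with $\rho=\rho_{k-1}$ shows that the variable chosen in phase $k\ge1$ satisfies
$$\phi(a,b)\ge(1-2\epsilon)\,m_k\,\phi(t,1-t)\qquad\text{for all }t\in[0,1/2].\tag{6}$$

Our counting lemma allows some nodes to be *marked*. A step from a marked node to its child of larger gain is *heavy*.

**Lemma 3.8.** *Let $F$ be regular, and let $\lambda_0,\dots,\lambda_{K+1}>0$ be independent of $n$. Suppose that at each unmarked node of phase $k$, if the chosen variable has finite gains, then*
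$$e^{-\lambda_ka}+e^{-\lambda_kb}\le1.\tag{7}$$
*Then there is a dive that reaches each internal node with at most $J$ heavy steps above it with probability at least $e^{-U}$, where*
$$U=\sum_k\lambda_kN_k+2J\ln L+12N/L^2+O(\sqrt n).$$
*In particular, there are at most $ne^U$ such nodes.*

*Proof.* If a child has gain $B$, it is a leaf, and the dive takes the other child. This covers all levels at least $6N$. Otherwise, at a marked node, the dive takes the heavy step with probability $L^{-2}$ and the other step with probability $1-L^{-2}$.

At an unmarked node of phase $k$, it takes a child of gain $g$ with probability $\exp(-\lambda_k\min\{g,\sqrt n\})$ and stops with the remaining probability. These two probabilities sum to at most 1. This is (7) if neither gain is truncated, and otherwise it follows from $e^{-\lambda_k}+e^{-\lambda_k\sqrt n}\le1$.

A step of gain $g$ raises the level by at least $g$. So the truncated gains of the steps from phase $k$ sum to at most $N_k+\sqrt n$. A path has at most $6N+1$ nodes below level $6N$, so the steps that are not heavy at marked nodes contribute a factor of at least $e^{-12N/L^2}$. Multiplying gives the bound $e^{-U}$. The count follows because a dive visits at most $n$ internal nodes. ∎

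**Crude rates.** Taking $t=1/2$ in (6) gives $b\ge m_k/3$. Hence (7) holds at every node for
$$\lambda_0=\ln2,\qquad\lambda_k=\frac{6\ln L}{m_k}\quad(k\ge1),$$
since $e^{-\lambda_kb}\le L^{-2}\le1-e^{-\lambda_k}$ by (1). With no marks, these rates give $U=O(N\ln L/L)$. We call the resulting dive the *crude dive*.

We always use the crude rates in phases $0$ and $K+1$. By (1), those two phases contribute $O(N/(L\ln L))$ to $U$, which is negligible. It remains to choose rates for $1\le k\le K$.

*Proof of the upper bound in Theorem 3.1.* Let $\ell=(1-2\epsilon)m_k/2$. For both rules, (6) gives $ab\ge\ell^2$.

The function $\ln t\cdot\ln(1-t)$ on $(0,1)$ is largest at $t=1/2$. Indeed, its derivative is $\psi(t)-\psi(1-t)$, where $\psi(t)=-\ln t/(1-t)$ is decreasing. Taking $t=2^{-a/\ell}$, we get $\log_2\frac1{1-t}\le\ell/a\le b/\ell$. That is, $2^{-a/\ell}+2^{-b/\ell}\le1$.

So (7) holds with $\lambda_k=(\ln2)/\ell$ and no marks. By (5) and Lemma 3.8, $\log_2\mathbb E[\texttt{cost}]\le(1+O(\epsilon))N/L$. ∎

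*Proof of the upper bound in Theorem 3.3.* Since $\mu<1-\mu$, inequality (6) with $t=0$ gives $a+b\ge M$, where $M=(1-2\epsilon)m_k$. Take $\lambda_k=(1+5\epsilon)\ln L/m_k$, so that $\lambda_kM\ge(1+2\epsilon)\ln L$. By convexity and $a\ge1$,
$$e^{-\lambda_ka}+e^{-\lambda_kb}\le e^{-\lambda_k}+e^{-\lambda_k(M-1)}\le e^{-\lambda_k}+eL^{-1-2\epsilon}\le1.$$
The last step uses $\lambda_k\ge1/(2L\ln L)$, which follows from (1). By (5) and Lemma 3.8, $\ln\mathbb E[\texttt{cost}]\le(1+O(\epsilon))N\ln L/(2L)$. ∎

A general score needs one more ingredient. It may prefer a lopsided variable that lies above the line $a+b=m$, and (7) can fail there. The next lemma shows that a branch very rarely takes the larger side of many such variables. Its proof is in Appendix A.

**Lemma 3.9.** *Let $\rho\in[\rho_-,\rho_+]$, $m=m(\rho)$ and $j=\lceil N/L^{3/2}\rceil$. With probability at least $1-\exp(-\epsilon N/(2\sqrt L))$, the graph $G(\rho)$ has no literals $u_1,\dots,u_j$, with implication trees $T_i$ rooted at $u_i$ and $S_i$ rooted at $\neg u_i$, such that the $T_i$ are pairwise variable-disjoint and*
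$$|S_i|\le m/2,\qquad|S_i|+|T_i|\ge(1+\epsilon)m\qquad\text{for all }i.$$

*Proof of the upper bound in Theorem 3.2.* Mark a node of phase $k\in\{1,\dots,K\}$ if the chosen variable has finite gains with $a\le m_k/2$ and $a+b\ge(1+\epsilon)m_k$. Fix $\xi>0$ and put $\lambda_k=(1+\xi)r\ln2/m_k$.

We check (7) at unmarked nodes. If $a>m_k/2$, it holds because $r\ge2$. Otherwise $a+b<(1+\epsilon)m_k$, and (6) gives (4) with $\gamma=2\epsilon$. Inequality (7) is strict at $(a,b)/m_k=(\theta,1-\theta)$, so it holds once $\epsilon$ is small in terms of $\xi$ and $\phi$.

Apply Lemma 3.8 with $J=Kj$, and note that $J\ln L$ is negligible compared with $N/L$. For regular $F$, the number of internal nodes with at most $J$ heavy steps above them is at most
$$n\,2^{(1+2\xi)rN/(2L)}=n\,2^{(1+2\xi)r\tau/3}.$$

To count the remaining internal nodes, run the crude dive and generate $F$ without probes. Suppose that the dive takes more than $J$ heavy steps. Then it takes at least $j$ of them in some phase $k$.

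At each such step, the literals reachable from the two sides of the chosen variable are spanned by implication trees in $G(\rho_k)$. Let $T_i$ be the tree on the heavy side and $S_i$ the other tree. The $T_i$ are variable-disjoint, because the variables of each are free before its step and fixed after it. By Lemma 3.9, the dive takes more than $J$ heavy steps with probability at most $K\exp(-\epsilon N/(2\sqrt L))$.

On a regular formula, the crude dive reaches each internal node with probability at least $\exp(-O(N\ln L/L))$. So regular formulas contribute at most
$$nK\exp\!\left(O\!\left(\frac{N\ln L}L\right)-\frac{\epsilon N}{2\sqrt L}\right)\le n$$
to the expected number of remaining internal nodes. Taking $\xi$ small completes the proof. ∎

## 4 Conclusions and broader applicability

On random 3-SAT of large constant density, we determined the leading term of the objective that learning to branch minimizes over lookahead policies. The product rule attains it. With partial gains, so does the linear rule at each of the weights $2/3$, $5/6$ and $1$, while every weight below $1/2$ is worse by a factor exponential in $n$. Thus the exponential sensitivity to $\mu$ that was engineered in [4] also occurs on a standard benchmark.

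For learning, the lower bound shows where an improvement would have to come from. A policy that beats the constant $2/3$ must use information beyond one-step lookahead along its own path. We conjecture that no tree beats it. It also remains to treat $\mu=1/2$ and to prove the upper bound of Theorem 3.2 for full gains.

The argument rests on a sparse implication graph that grows as variables are fixed. It may therefore be useful for wider clauses and for constraint satisfaction problems such as graph coloring.

## A Proofs from Section 3

### Proof of Lemma 3.4

**Part 1.** Fix a partial assignment $\alpha$ with $\rho_-N\le s=|\alpha|<6N$. Since $I$ is decreasing, it suffices to treat $\rho=\min\{s/N,\rho_+\}$. Fix $a$ and $b$ as in the statement. By (1), $a+b\le L^2$.

We run $\lfloor n/L^4\rfloor$ trials. A trial picks an unused variable $x$ outside $\alpha$. It tries to grow an implication tree of size $a$ from $x$, and then one of size $b$ from $\neg x$. Variables placed in a tree become *used*. Each trial uses at most $L^2$ variables, so at least $(1-2L^{-2})n$ variables outside $\alpha$ are always unused.

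To process a literal $w$, test the clauses $\neg z\vee\neg w\vee v$ with $z\in\alpha$ and $v$ on an unused variable. No clause is tested twice, because the variable of $w$ is already used. Each unused variable independently supplies a child with probability
$$1-(1-p)^{2s}\ge(1-L^{-2})\rho/n.$$
So, given the past, each search dominates a branching process whose offspring law tends, as $n\to\infty$, to a Poisson law with mean $\rho'=(1-4L^{-2})\rho$.

The total size of that Poisson process equals $a$ with probability
$$\frac{e^{-a\rho'}(a\rho')^{a-1}}{a!}\ge e^{-1}a^{-3/2}e^{-aI(\rho')}=\Omega\!\left(a^{-3/2}e^{-aI(\rho)}\right).$$
Here we used $a\,(I(\rho')-I(\rho))\le a\ln(\rho/\rho')=O(1)$. Each trial therefore succeeds with conditional probability $\Omega(L^{-6}e^{-(a+b)I(\rho)})=\Omega(L^6/\Delta)$.

All trials fail with probability $\exp(-\Omega(NL^2))$. There are $\exp(O(NL))$ choices of $(\alpha,a,b)$, so a union bound proves part 1.

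**Part 2.** Fix a partial assignment $\alpha'$ of size $s=\lceil6N\rceil$. Consider the 2-clauses $v\vee w$ on variables outside $\alpha'$ for which $\neg z\vee v\vee w\in F$ for some $z\in\alpha'$. A given assignment satisfies all of them with probability
$$(1-p)^{s\binom{n-s}2}\le e^{-1.45n}.$$
There are at most $2^n$ assignments and at most $e^{0.01n}$ choices of $\alpha'$. So with probability at least $1-e^{-0.7n}$, these 2-clauses are unsatisfiable for every $\alpha'$.

A feasible node of level at least $6N$ has $\alpha\supseteq\alpha'$ for some such $\alpha'$. Since $\alpha$ is closed under unit propagation, it satisfies each of these 2-clauses that it touches. Hence the residual 2-clauses at the node are unsatisfiable. An unsatisfiable 2-CNF has a variable $x$ with implication paths from $x$ to $\neg x$ and back [3]. Both partial gains of $x$ equal $B$. ∎

### Proof of Lemma 3.6

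For an integer $s\le(1-\epsilon)N$, let $R_s(u)$ be the set of literals reachable from $u$ in $G(s/N)$, including $u$. Put $Y_s(x)=|R_s(x)|+|R_s(\neg x)|$. Write $R$ and $Y$ for the corresponding quantities in $G(1-\epsilon)$. We define four events and let $\mathcal E$ be their intersection.

**Event $\mathcal E_1$: no directed walk of positive length in $G(1-\epsilon)$ joins two literals on the same variable.**

A shortest such walk repeats no other variable, and it uses distinct clauses. There are at most $2(2n)^k$ candidates of length $k$, and each is present with probability at most $((1-\epsilon)/(2n))^k$. These probabilities sum to at most $2/\epsilon$. Decreasing events on a product space are positively correlated [14], so $\Pr[\mathcal E_1]\ge e^{-4/\epsilon}$.

On $\mathcal E_1$, no variable other than $x$ occurs twice among the literals of $R(x)$ and $R(\neg x)$. To see this, recall that a path from $u$ to $v$ gives a path from $\neg v$ to $\neg u$. Let $u\in\{x,\neg x\}$.

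- If $v,\neg v\in R(u)$, there is a walk from $u$ to $\neg u$.
- If $v\in R(u)\cap R(\neg u)$, there is a walk from $\neg v$ to $v$.
- If $v\in R(u)$, $\neg v\in R(\neg u)$ and $v\ne u$, there is a closed walk through $u$.

So spanning trees of the two sets are disjoint and use distinct clauses. Lemma 3.5 gives
$$\Pr[\mathcal E_1,\ Y_s(x)\ge k]\le(s/N)^{-2}e^{-kI(s/N)},\qquad\Pr[\mathcal E_1,\ Y(x)\ge k]\le4e^{-kI(1-\epsilon)}.\tag{8}$$

**Event $\mathcal E_2$: $\sum_xY(x)^2\le Cn$.**

By (8) and Markov's inequality, we can choose $C=C(\epsilon)$ so that $\Pr[\mathcal E_1\setminus\mathcal E_2]\le e^{-4/\epsilon}/4$.

**Event $\mathcal E_3$: the sum of $Y(x)$ over exceptional variables is at most $\epsilon N$.**

Here $x$ is *exceptional* if $Y_s(x)I(s/N)>L+3\ln L$ for some integer $s\in[\epsilon N,(1-\epsilon)N]$. Let $k_0=\lceil3L/I(1-\epsilon)\rceil$. By (8), the outcomes in $\mathcal E_1$ with $Y(x)>k_0$ contribute $O_\epsilon(L\Delta^{-3})$ to the expectation of $Y(x)$.

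For $k\le k_0$, let $s(k)$ be the largest $s$ in the range with $kI(s/N)>L+3\ln L$, if there is one. If $x$ is exceptional and $Y(x)\le k_0$, then $Y_{s(k)}(x)\ge k$ for some $k\le k_0$. By (8), each of these events has probability at most $\epsilon^{-2}\Delta^{-1}L^{-3}$ within $\mathcal E_1$.

So the expectation of the sum, restricted to $\mathcal E_1$, is
$$O_\epsilon\!\left(nk_0^2\Delta^{-1}L^{-3}\right)=O_\epsilon(N/L).$$
For large $\Delta$, Markov's inequality gives $\Pr[\mathcal E_1\setminus\mathcal E_3]\le e^{-4/\epsilon}/4$.

**Event $\mathcal E_4$: no clause of $F'$ contains the negations of two literals from one set $R(u)$.**

On $\mathcal E_2$ there are at most $2Cn^2$ such potential clauses. Since $F'$ is independent of the $G_i$, the event has conditional probability at least $e^{-2C\Delta}$. Altogether, $\Pr[\mathcal E]\ge c=\frac12e^{-4/\epsilon-2C\Delta}$.

**The dive on $\mathcal E$.** We claim that a probe of $u$ at a level $s<(1-\epsilon)N$ stays inside $R_s(u)$, uses only residual 2-clauses, and violates no clause. We use induction over the propagation steps of all probes in the dive.

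By the induction hypothesis and $\mathcal E_4$, every clause decided through $F'$ so far is absent. Consider a clause of $F$ that is about to force a literal or is violated. It is exposed, so it has the form $\neg z_i\vee v\vee w$ with $i\le s$ and $v\vee w\in G_i$.

Since $\alpha$ is closed under propagation, the probe itself has made one of these literals false, say $v$. Then $\neg v\in R_s(u)$, and hence $w\in R_s(u)$. The literal $w$ is not false under $\alpha$, since otherwise $v$ would be true under $\alpha$. It has not been made false by the probe, since $R_s(u)$ contains no complementary pair. So $v\vee w$ is a residual 2-clause that forces $w$. This proves the claim.

It follows that full and partial gains agree and are finite, and that $a+b\le Y_s(x)\le\sqrt{Cn}$ for each free variable $x$. This is part 1. If a step from a level $s\in[\epsilon N,(1-\epsilon)N)$ violates (2), then its variable is exceptional. A dive branches on each variable at most once, so $\mathcal E_3$ gives part 2. ∎

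### Proof of Lemma 3.9

Fix literals $u_1,\dots,u_j$ on distinct variables, and write $I=I(\rho)$. Call the $2j$ literals $u_i,\neg u_i$ the *roots*. The trees $S_i$ may overlap each other and the $T_i$. We show that each overlap is at least as unlikely as the implications that it saves.

**Extracting a witness.** Suppose that the trees exist. Start with $H=\bigcup_iT_i$, and add the roots $\neg u_i$ as vertices. For $i=1,\dots,j$, go through the arcs of $S_i$ in breadth-first order. Add them to $H$ until you meet an arc whose head lies on a variable already in $H$. Call that arc a *hit*. Add it unless its clause is already used in $H$, and then move on to the next $i$.

If the tail of a hit is not the root $\neg u_i$, then its clause is unused, because the variable of the tail entered $H$ in this round. If the tail is $\neg u_i$, the clause can have been used only by an earlier hit with head $u_i$. So each added hit causes at most one later hit to be skipped.

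Let $h\le j$ be the number of added hits. At most $2h$ of the trees $S_i$ are cut short, and each has size at most $m/2$. The witness $H$ therefore has these properties.

- Its arcs come from distinct clauses, and all its literals are reachable from the roots.
- It has at least $(1+\epsilon)jm-hm$ literals.
- Its number of arcs exceeds its number of non-root variables by $h$.

By Lemma 3.5, it suffices to bound the probability that $D(\rho)$ contains such a witness.

**Exploring $D(\rho)$.** Explore from the roots, revealing one potential arc at a time. Call an arc a *collision* if, when it is revealed, the variable of its head has already been reached. Let $Y$ be the number of literals reached, and let $Z$ be the number of collisions that are present.

Then $Z$ equals the number of arcs found minus the number of non-root variables reached. Each reached variable outside $H$ has an incoming arc outside $H$. So a witness implies $Z\ge h$ and $Y\ge(1+\epsilon)jm-hm$.

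Put $W=\Delta/L^2$. Since $mI=L$ and $h\le j$, we obtain
$$YI+Z\ln W\ge(1+\epsilon)jL-2j\ln L.\tag{9}$$

Let $k_0=\lceil2jm\rceil$. By (1), $k_0\le n/\Delta$ and $k_0\le jL^2$. By Lemma 3.5,
$$\Pr[Y\ge k_0]\le\exp(-2jL+4j\ln L).$$

For the case $Y<k_0$, stop the exploration if it reaches $k_0$ literals. Give a potential arc the weight $\omega=W/\rho$ if it would be a collision, and $\omega=1/\rho$ otherwise. With $q=\rho/(2n)$, let $M$ be the product, over revealed potential arcs, of
$$\omega^{\mathbf 1[\text{present}]}\,e^{-q(\omega-1)}.$$
This is a nonnegative supermartingale that starts at 1.

A literal has at most $2n$ potential out-arcs, of which at most $2k_0$ are collisions. So the sum of $q(\omega-1)$ over its out-arcs is at most
$$1-\rho+k_0W/n\le1-\rho+L^{-2}.$$
If the exploration ends with $Y<k_0$, it has found at least $Y-2j$ arcs. Its final value then satisfies
$$\ln M\ge(Y-2j)\ln\tfrac1\rho+Z\ln W-Y(1-\rho)-j\ge YI+Z\ln W-5j\ln L.$$
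By Markov's inequality, the probability that $Y<k_0$ and (9) holds is at most $\exp(-(1+\epsilon)jL+7j\ln L)$.

**Union bound.** There are at most $(2en/j)^j\le(\Delta L^2)^j$ choices of $\{u_1,\dots,u_j\}$. The total probability is therefore at most
$$2\exp(-\epsilon jL+9j\ln L)\le\exp(-\epsilon jL/2)\le\exp\!\left(-\frac{\epsilon N}{2\sqrt L}\right).\qquad∎$$
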